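\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dv}{div}

\title{Bayesian Langevin Dynamics with Decision-Dependent Streaming Data: A Sharp Cooling Threshold without Identifiability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study nonconvex stochastic optimization in which the input distribution is unknown, depends on the decision, and is observed only at the decisions taken. We analyze the Langevin version of Bayesian stochastic gradient descent, with step size proportional to $t^{-\gamma}$, $0<\gamma<1$, and temperature $c/\log(t+1)$. The decision space is a torus of fixed dimension, and the model is smooth with light-tailed gradient estimates. The prior may be nonparametric, and no identifiability is assumed. Let $\Gamma$ be the critical depth of the true objective, and let the complexity of the prior at the true parameter be $O(T^\alpha)$ for $T$ observations, with $\alpha<1$. We prove that the time-averaged objective value converges almost surely to the global minimum if $c>\Gamma/(1-\max\{\alpha,\gamma\})$. For every $c$ below this threshold we construct a problem on which convergence fails. The threshold $\Gamma/(1-\gamma)$ of a known model suffices for almost every parameter drawn from any prior. It also suffices for every $\alpha<1$ if the posterior is updated with a suitably chosen vanishing fraction of the data.
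\end{abstract}

\noindent\textbf{Key words.} Bayesian estimation, streaming input data, endogenous uncertainty, Langevin dynamics, simulated annealing

\noindent\textbf{AMS subject classifications.} 90C15, 90C26, 62F15

\section{Introduction}

In many stochastic systems the decision changes the distribution of the random input. Prices and displayed inventory affect demand, and a deployed predictor affects the population it predicts \cite{Perdomo}. When this dependence is unknown, it has to be learned from data that arrive while the system operates. The decision maker then sees the input distribution only at decisions that have been tried.

Liu, Lin and Zhou \cite{LLZ} proposed Bayesian stochastic gradient descent (Bayesian-SGD) for this setting. At each stage it updates a posterior distribution and takes a stochastic gradient step on the posterior mean of the objective, called the Bayesian average. Their guarantee for decision-dependent data concerns stationary points. It assumes a discrete parameter space, and densities that are linearly independent at almost every decision. They suggest two directions for further work: nonparametric priors, and the use of stochastic gradient Langevin dynamics (SGLD) to reach a global optimum. We take up both, in the decision-dependent case and without identifiability.

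For a known model, Langevin annealing is governed by the critical depth $\Gamma$, which is the largest height that must be climbed in order to reach a global minimizer. With step size proportional to $t^{-\gamma}$ and temperature $c/\log t$, the classical condition is $c>\Gamma/(1-\gamma)$ \cite{Hajek,CHS,HKS}. For an unknown model there is a further obstacle. The algorithm moves in the landscape it believes in, and this landscape may contain a wall that does not exist. Cooling concentrates the data at the bottom of the current well, so the wall keeps the algorithm away from the observations that would refute it. It is therefore not clear that the true landscape determines any sufficient cooling constant.

We show that it does, together with one statistical exponent. Let $I_T$ be the prior complexity of Definition~\ref{def:I}. It is bounded when the true parameter has positive prior mass, logarithmic in regular parametric models, and typically a power of $T$ in nonparametric ones. Over smooth, light-tailed problems on a torus with $I_T=O(T^\alpha)$, the threshold for convergence of the time-averaged objective value to the global minimum is
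\begin{equation}\label{eq:threshold}
 c^*=\frac{\Gamma}{1-\max\{\alpha,\gamma\}} .
\end{equation}
The barriers of the other models in the prior do not enter. Informally, by stage $T$ the algorithm makes about $T^{1-\gamma-\Gamma/c}$ excursions to height $\Gamma$, and collects about $T^{1-\Gamma/c}$ observations there. The first number must diverge for the barrier to be reached. The second must exceed $T^\alpha$ for a false wall on top of the barrier to be rejected.

Annealing with inexact information has a long history \cite{Kushner,GM}. The analysis in \cite{GM} assumes that the gradient bias decays at a prescribed rate. The finite-time bounds in \cite{RRT} divide the gradient error by a spectral gap, which can be exponentially small in the inverse temperature. The hitting-time bounds in \cite{ZLC} allow a fixed, uniformly small perturbation of the objective. In our problem the error changes with time, is determined by the trajectory, and may remain of order one in rarely visited regions.

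The work is also related to incomplete learning. Policies that optimize a fitted model can settle on a wrong decision \cite{LR,HKZ,KKY}, and for finite structured bandits the success of the greedy policy is characterized by an identifiability condition \cite{SXZ}. Randomizing according to a Gibbs distribution is known in that literature as Boltzmann exploration \cite{CGLN}. Model-based methods with explicit derivative probes find local optima \cite{DYM}. Methods that explicitly cover the decision space find global optima under decision-dependent distributions \cite{JZM}, at faster rates than logarithmic annealing. Our question is what the local Bayesian algorithm achieves on its own.

The paper makes three contributions. First, we prove a finite-time bound and almost sure convergence of time averages above the threshold \eqref{eq:threshold}, and we show that the threshold cannot be lowered. Second, we identify two situations in which the classical condition is enough: almost every parameter drawn from an arbitrary prior, and a thinned posterior update with any $\alpha<1$. There are consequently problems on which exact Bayesian updating fails and discarding almost all of the data succeeds. Third, we prove a stability estimate for Gibbs densities (Proposition~\ref{prop:gibbs}). It tolerates drift errors that are only polynomially small in the inverse temperature, as well as errors of order one where the density is small, and it preserves the exact exponent $\Gamma$.

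Section~\ref{sec:alg} presents the algorithms and Section~\ref{sec:conv} analyzes their convergence. Section~\ref{sec:lower} gives the problems that show sharpness, and Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

\section{Bayesian SGLD algorithms for stochastic optimization with streaming input data}\label{sec:alg}

The problem is
\begin{equation}
 H^*:=\min_{x\in\X}H(x),\qquad H(x):=H(x,\theta^c),\qquad
 H(x,\theta):=\E_{f(\cdot;x,\theta)}[h(x,\xi)].
\end{equation}
The parameter $\theta$ lies in a measurable space $\Theta$ with prior $\pi_0$, and $\theta^c\in\Theta$ is its true value. The densities $f(\cdot;x,\theta)$ are positive and taken with respect to a common $\sigma$-finite measure. Both $h$ and $f$ are jointly measurable and differentiable in $x$.

We take $\X=\mathbb{R}^d/\mathbb{Z}^d$, and write $|\cdot|$ for the Euclidean norm and the induced distance on $\X$. A problem on the box $[-1,1]^d$ is brought to this form by using the decision $(\cos2\pi x_1,\dots,\cos2\pi x_d)$ and running the algorithm in the variable $x$. Paths in the box lift to the torus, so this substitution does not change barrier heights.

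At stage $t$ one observation $y_t\sim f(\cdot;x_t,\theta^c)$ arrives. The Bayesian update is
\begin{equation}\label{eq:bayes}
 \pi_t(d\theta)\propto f(y_t;x_t,\theta)\,\pi_{t-1}(d\theta).
\end{equation}
To update the decision, put $g(x,\xi,\theta)=\nabla_xh(x,\xi)+h(x,\xi)\nabla_x\log f(\xi;x,\theta)$. Draw $\theta_t\sim\pi_t$ and $\xi_t\sim f(\cdot;x_t,\theta_t)$, and let
\begin{equation}\label{eq:G}
 G_t=\frac{\int g(x_t,\xi_t,\theta)f(\xi_t;x_t,\theta)\,\pi_t(d\theta)}{\int f(\xi_t;x_t,\theta)\,\pi_t(d\theta)} .
\end{equation}
This is the gradient estimator of \cite{LLZ}. With independent standard Gaussian vectors $Z_t$, the Langevin step is
\begin{equation}\label{eq:step}
 x_{t+1}=x_t-a_tG_t+\sqrt{2a_t/\beta_t}\,Z_t \pmod{\mathbb{Z}^d},\qquad
 a_t=at^{-\gamma},\quad \beta_t=\frac{\log(t+1)}{c}.
\end{equation}
The constants $a>0$, $c>0$ and $\gamma\in(0,1)$ are fixed throughout.

\begin{algo}[Bayesian-SGLD]\label{alg:full}
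Choose $x_1$ and $\pi_0$. For $t=1,2,\dots$:
\begin{itemize}
\item Observe $y_t\sim f(\cdot;x_t,\theta^c)$.
\item Posterior update: retain $y_t$ and compute $\pi_t$ by \eqref{eq:bayes}.
\item Decision update: compute $x_{t+1}$ by \eqref{eq:G} and \eqref{eq:step}.
\end{itemize}
\end{algo}

The second algorithm ignores observations from places where it already has many. Counting visits in this way is borrowed from the ``known states'' of model-based reinforcement learning \cite{KS}.

\begin{algo}[Thinned Bayesian-SGLD]\label{alg:thin}
Run Algorithm~\ref{alg:full} with the following posterior update.
\begin{itemize}
\item Let $k_t=\lfloor\sqrt{\log t}\rfloor$, and find the dyadic cube of side $2^{-k_t}$ that contains $x_t$.
\item If fewer than $\lceil t^\gamma\rceil$ previously retained observations were made in this cube, retain $y_t$ and apply \eqref{eq:bayes}. Otherwise set $\pi_t=\pi_{t-1}$.
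\end{itemize}
\end{algo}

Summing over the grid levels shows that, by stage $t$, Algorithm~\ref{alg:thin} has retained at most
\begin{equation}\label{eq:M}
 2^{dk_t+1}\lceil t^\gamma\rceil=t^{\gamma+o(1)}
\end{equation}
observations.

\section{Convergence analysis}\label{sec:conv}

We first show that the posterior is accurate wherever enough data have been retained. We then derive an elliptic equation for the occupation density of the decisions, and finally use this equation to prove convergence. The following assumption is in force throughout the section.

\begin{assumption}\label{ass}
There is $B\ge1$ such that, for all $x\in\X$ and $\theta\in\Theta$, with $\xi\sim f(\cdot;x,\theta)$:
\begin{itemize}
\item $H(\cdot,\theta)$ is twice continuously differentiable and $\|\nabla_x^2H(x,\theta)\|\le B$;
\item $\E[h(x,\xi)^2]\le B^2$;
\item $\E[g(x,\xi,\theta)]=\nabla_xH(x,\theta)$ and $\E\exp(|g(x,\xi,\theta)|/B)\le2$.
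\end{itemize}
\end{assumption}

Different parameters may give the same distribution on any part of $\X$, and the critical points of $H$ may be degenerate. The assumption implies $|H(x,\theta)|\le B$ and $|\nabla_xH(x,\theta)|\le B$.

Let $\F_t$ be the history up to and including $y_t$, and let $\Delta_\theta=H(\cdot,\theta)-H$. The estimator $G_t$ is the conditional expectation of $g(x_t,\xi_t,\theta_t)$ given $\F_t$ and $\xi_t$. Hence
\begin{equation}\label{eq:bias}
 \E[G_t\mid\F_t]=\nabla H(x_t)+b_t,\qquad
 b_t:=\int\nabla\Delta_\theta(x_t)\,\pi_t(d\theta),\qquad
 \E[e^{|G_t|/B}\mid\F_t]\le2 .
\end{equation}

\begin{definition}[Critical depth]
Let
\[
 \Gamma=\sup_{x\in\X}\ \inf_\omega\ \max_{0\le s\le1}\{H(\omega(s))-H(x)\},
\]
where $\omega$ ranges over continuous paths from $x$ to a global minimizer of $H$.
\end{definition}

\begin{definition}[Prior complexity]\label{def:I}
Let
\[
 r(\theta)=\sup_{x\in\X}\log\int\frac{f(y;x,\theta^c)^2}{f(y;x,\theta)}\,dy,\qquad
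 I_T=-\log\int e^{-Tr(\theta)}\,\pi_0(d\theta).
\]
\end{definition}

This is a version of the usual prior concentration quantity of Bayesian nonparametrics \cite{GV}, based on the R\'enyi divergence of order two. It is nondecreasing in $T$, and $I_{4T}\le4I_T$ by Jensen's inequality. For every $\epsilon\ge0$ we have $I_T\le T\epsilon^2-\log\pi_0\{r\le\epsilon^2\}$, which gives the following cases.
\begin{itemize}
\item If $\pi_0(\{\theta^c\})>0$, as in the decision-dependent analysis of \cite{LLZ}, then $I_T$ is bounded.
\item If $\Theta\subset\mathbb{R}^l$, $r(\theta)=O(|\theta-\theta^c|^2)$, and the prior density is bounded below near $\theta^c$, then $I_T=O(\log T)$.
\item If $-\log\pi_0\{r\le\epsilon^2\}=O(\epsilon^{-k})$, as is typical of priors on function classes, then $I_T=O(T^{k/(k+2)})$.
\end{itemize}

Below, $C$ and $p$ denote positive constants that depend only on $d,B,a,\gamma,c$ and may change from line to line. Statements are made for $T$ sufficiently large in terms of the same quantities, unless we say otherwise. We use the scales
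\begin{equation}\label{eq:scales}
 \beta=\beta_T,\qquad \delta=\beta^{-d-4},\qquad \rho=\delta^3,\qquad \kappa=\frac{\delta^4}{8B^2},
\end{equation}
and the window of stages $J=\{T+1,\dots,T+\lceil\delta^4T\rceil\}$. All the scales in \eqref{eq:scales} are of the order of powers of $\log T$. For $t\in J$ we have $a_T/2\le a_t\le a_T$ and $|\beta_t-\beta|\le C\delta^4$.

\subsection{Local accuracy of the posterior distribution}

Partition $\X$ into equal dyadic cubes with side in $(\delta^2/2,\delta^2]$, called cells. For a cell $Q$ with center $z_Q$, let $n_t(Q)$ be the number of retained observations made in $Q$ up to stage $t$. The parameters that predict a wrong objective value on $Q$ form the set
\[
 \Theta_Q=\{\theta:\ |\Delta_\theta(z_Q)|\ge(B\sqrt d+2)\delta^2\}.
\]
If $\theta\notin\Theta_Q$, then $|\Delta_\theta|\le C\delta^2$ on $Q$. Taylor's formula gives
\[
 |\partial_i\Delta_\theta(x)|\le\delta^{-1}\big(|\Delta_\theta(x)|+|\Delta_\theta(x+\delta e_i)|\big)+B\delta .
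\]
So there is a constant $C_0$ such that $|\nabla\Delta_\theta(x)|\le C_0\delta$ whenever $\theta\notin\Theta_Q$ for every cell $Q$ with $\operatorname{dist}(x,Q)\le\delta$. Consequently,
\begin{equation}\label{eq:bt}
 (|b_t|-C_0\delta)_+\le2B\sum_Q\one\{\operatorname{dist}(x_t,Q)\le\delta\}\,\pi_t(\Theta_Q).
\end{equation}

\begin{definition}\label{def:suff}
An integer $n$ is a \emph{sufficient count} at $T$ if
\begin{enumerate}
\item[(a)] $\sum_Q\sum_{t\in J}\E[\pi_t(\Theta_Q)\one\{n_t(Q)\ge n\}]\le1$, and
\item[(b)] for every cell $Q$, at most $n$ stages $t\in J$ satisfy both $x_t\in Q$ and $n_t(Q)<n$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:post}
The following counts are sufficient for all large $T$.
\begin{enumerate}
\item[(i)] For Algorithm~\ref{alg:full}, if $I_T<\infty$: $n=\lceil(I_{2T}+4\log T)/\kappa\rceil$.
\item[(ii)] For Algorithm~\ref{alg:full} and $\pi_0$-almost every $\theta^c$: $n=\lceil4\log T/\kappa\rceil$.
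\item[(iii)] For Algorithm~\ref{alg:thin}, if $I_T=O(T^\alpha)$ for some $\alpha<1$: $n=\lceil T^\gamma\rceil$.
\end{enumerate}
In (ii) and (iii), how large $T$ must be may also depend on the model, the prior, $x_1$ and $\theta^c$.
\end{lemma}

The proof, in Appendix~\ref{app:post}, applies the argument of Schwartz \cite{Schwartz} and the Hellinger martingale of Walker \cite{Walker} to one cell at a time. No entropy condition on $\Theta$ is needed, because only one scalar mean is tested in each cell.

\subsection{The occupation density of the decisions}

Let $\Phi$ be the periodization of the probability density on $\mathbb{R}^d$ proportional to $\exp(-\sqrt{1+|x|^2/\rho^2})$. Direct computation gives
\begin{equation}\label{eq:kernel}
 |\nabla\Phi|\le\frac{\Phi}{\rho},\qquad \|\nabla^2\Phi\|\le\frac{C\Phi}{\rho^2},\qquad
 \Phi(x)\le C\rho^{-d}e^{-|x|/(2\rho)} .
\end{equation}
Since $\delta^2/\rho=\beta^{d+4}$ is much larger than $\log T$, it follows that
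\begin{equation}\label{eq:tail}
 \Phi(x)\le T^{-2}\quad\text{if }|x|\ge\delta^2/4,\qquad \int_{|x|<\delta^2/4}\Phi\ge\frac12 .
\end{equation}
For a stopping time $\sigma$, possibly infinite, define
\[
 \mu_\sigma(x)=\rho^{-d}+\E\sum_{t\in J,\ t<\sigma}a_t\Phi(x-x_t),\qquad
 \mathcal{B}=\E\sum_{t\in J}a_t(|b_t|-C_0\delta)_+ .
\]
Thus $\mu_\sigma$ is a smoothed occupation density with a constant floor, and $\mathcal B$ measures the Langevin time spent with an inaccurate gradient. The decisions do not form a Markov chain. Nevertheless, $\mu_\sigma$ solves a stationary Fokker--Planck equation exactly.

\begin{lemma}\label{lem:FP}
For either algorithm and every stopping time $\sigma$, the function $\mu=\mu_\sigma$ is smooth, satisfies $|\nabla\mu|\le\mu/\rho$, and is a weak solution on $\X$ of
\begin{equation}\label{eq:FP}
 \dv\big(\nabla\mu+\beta\mu(\nabla H+u)\big)=0 .
\end{equation}
Here $u$ is a measurable vector field with
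\begin{equation}\label{eq:u}
 |u|\le C,\qquad \mu|u|\le C(\delta\mu+\Lambda),
\end{equation}
where $\Lambda=\rho^{-d}(1+\mathcal B)$.
\end{lemma}

The proof is in Appendix~\ref{app:FP}. We will use the Harnack inequality in the following form \cite[Theorem 8.20]{GT}. If $\mu\ge0$ is a weak solution of $\dv(\nabla\mu+v\mu)=0$ in a ball of radius $4R$, then on the concentric ball of radius $R$ we have $\sup\mu\le K\inf\mu$. The constant $K$ depends only on $d$ and an upper bound on $R\|v\|_\infty$. Applied to the periodic extension of \eqref{eq:FP}, it gives
\begin{equation}\label{eq:harnack}
 \mu(x)\le C\mu(x')\qquad\text{whenever }|x-x'|\le\sqrt d/\beta .
\end{equation}
This uses only $|u|\le C$, so it holds however wrong the posterior is. It implies that the algorithm cannot stay near a cell for long without sampling inside it.

\begin{lemma}\label{lem:budget}
If $n$ is a sufficient count at $T$, then $\mathcal B\le\beta^p(1+T^{-\gamma}n)$.
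\end{lemma}

\begin{proof}
Fix a cell $Q$, and let $\sigma$ be the first $t$ with $n_t(Q)\ge n$. By \eqref{eq:kernel} and \eqref{eq:tail}, $\Phi(z_Q-x_t)\le C\rho^{-d}\one\{x_t\in Q\}+T^{-2}$. Condition (b) therefore gives $\mu_\sigma(z_Q)\le C\rho^{-d}(1+T^{-\gamma}n)$. By \eqref{eq:tail} and \eqref{eq:harnack},
\[
 \E\sum_{t\in J,\ t<\sigma}a_t\one\{\operatorname{dist}(x_t,Q)\le\delta\}
 \le2\int_{|x-z_Q|\le1/\beta}\mu_\sigma(x)\,dx\le C\rho^{-d}(1+T^{-\gamma}n).
\]
Sum this over the at most $C\delta^{-2d}$ cells in \eqref{eq:bt}. The remaining terms, those with $n_t(Q)\ge n$, contribute at most $2Ba$ to $\mathcal B$ by condition (a).
\end{proof}

The next result is deterministic, and it is the source of the exponent $\Gamma$.

\begin{proposition}\label{prop:gibbs}
Let $\Lambda\ge1$, and let $\mu>0$ be a smooth function satisfying \eqref{eq:FP}, \eqref{eq:u}, $|\nabla\mu|\le\mu/\rho$ and $\int\mu\le e^{C\beta}$. Then, for large $\beta$ and all $x\in\X$,
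\begin{equation}\label{eq:gibbs}
 \mu(x)\le C\beta^de^{-\beta(H(x)-H^*)}\int\mu\;+\;\beta^pe^{\beta\Gamma}\Lambda .
\end{equation}
\end{proposition}

The proof, in Appendix~\ref{app:gibbs}, shows that $\mu e^{\beta H}$ changes by at most a factor $e$ along any path on which $\mu$ stays above $\beta^p\Lambda$. A finite-state analogue is the fact that small relative errors in transition probabilities cause small relative errors in the stationary distribution, whatever the mixing time \cite{OC}.

\subsection{Convergence to the global optimum}

\begin{theorem}\label{thm:rate}
Under Assumption~\ref{ass}, there are $p$ and $T_0$, depending only on $d,B,a,\gamma,c$, such that Algorithm~\ref{alg:full} satisfies, for all $T\ge T_0$ and $\eta>0$,
\begin{equation}\label{eq:rate}
 \frac1T\sum_{t=T+1}^{2T}\Prob\big(H(x_t)\ge H^*+\eta\big)
 \le(\log T)^p\left[T^{-\eta/c}+T^{\Gamma/c}\Big(T^{\gamma-1}+\frac{I_T}{T}\Big)\right].
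\end{equation}
In cases (ii) and (iii) of Lemma~\ref{lem:post}, the corresponding algorithm satisfies \eqref{eq:rate} without the term $I_T/T$, with a problem-dependent $T_0$.
\end{theorem}

\begin{proof}
Let $n$ be a sufficient count at $T$. Take $\mu=\mu_\infty$ and $\tau=\sum_{t\in J}a_t$. Then $\int\mu=\rho^{-d}+\tau\le2\tau\le e^{C\beta}$. By Lemmas~\ref{lem:FP} and~\ref{lem:budget}, Proposition~\ref{prop:gibbs} applies with $\Lambda\le\beta^p(1+T^{-\gamma}n)$.

If $H(x_t)\ge H^*+\eta$, then $H\ge H^*+\eta-1/\beta$ on the ball of radius $\delta^2/4$ around $x_t$. Hence, by \eqref{eq:tail} and \eqref{eq:gibbs},
\[
 \sum_{t\in J}a_t\Prob(H(x_t)\ge H^*+\eta)
 \le2\int_{\{H\ge H^*+\eta-1/\beta\}}\mu
 \le C\beta^d\tau e^{-\beta\eta}+\beta^pe^{\beta\Gamma}(1+T^{-\gamma}n).
\]
Recall that $a_T/2\le a_t\le a_T$ on $J$, that $|J|\ge\delta^4T$, and that $e^\beta=(T+1)^{1/c}$. We obtain
\begin{equation}\label{eq:window}
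 \frac1{|J|}\sum_{t\in J}\Prob(H(x_t)\ge H^*+\eta)
 \le\beta^p\left[T^{-\eta/c}+T^{\Gamma/c}\Big(T^{\gamma-1}+\frac nT\Big)\right].
\end{equation}
Cover $\{T+1,\dots,2T\}$ by consecutive windows of this form, based at points $T'\in[T,2T)$. Their total length is at most $2T$. Apply \eqref{eq:window} to each window, with the count from Lemma~\ref{lem:post}. In case (i), $I_{2T'}\le4I_T$ gives $n\le\beta^p(1+I_T)$; if $I_T=\infty$, there is nothing to prove. In cases (ii) and (iii), $n\le CT^\gamma$.
\end{proof}

The three terms in \eqref{eq:rate} account for thermal fluctuation, for the time needed to cross barriers, and for learning. We can now state the main result.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass},
\begin{equation}\label{eq:conv}
 \lim_{T\to\infty}\frac1T\sum_{t=1}^TH(x_t)=H^*\qquad\text{almost surely}
\end{equation}
in each of the following cases.
\begin{enumerate}
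\item[(i)] Algorithm~\ref{alg:full} is used, $I_T=O(T^\alpha)$ with $0\le\alpha<1$, and $c>\Gamma/(1-\max\{\alpha,\gamma\})$.
\item[(ii)] Algorithm~\ref{alg:full} is used with any prior, $\theta^c$ lies outside a $\pi_0$-null set, and $c>\Gamma/(1-\gamma)$.
\item[(iii)] Algorithm~\ref{alg:thin} is used, $I_T=O(T^\alpha)$ for some $\alpha<1$, and $c>\Gamma/(1-\gamma)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $\eta>0$, and let $F_k$ be the fraction of stages $t\in(2^k,2^{k+1}]$ with $H(x_t)\ge H^*+\eta$. In each case Theorem~\ref{thm:rate} shows that $\E F_k$ decays geometrically in $k$. Thus $\sum_kF_k<\infty$ almost surely, and these stages have asymptotic density zero. Since $H$ is bounded, the upper limit of the averages in \eqref{eq:conv} is at most $H^*+\eta$. Let $\eta$ tend to zero along a sequence.
\end{proof}

\begin{remark}
For discrete and regular parametric priors, case (i) reduces to $c>\Gamma/(1-\gamma)$, for every $\gamma\in(0,1)$. Learning then costs nothing in the cooling constant, even though the posterior need not be consistent. Algorithm~\ref{alg:thin} has the same property for every $\alpha<1$, and it does not need to know $\alpha$. In all three cases, integrating \eqref{eq:rate} over $\eta$ bounds the expected average excess cost by $O(\log\log T/\log T)$. The exponent $p$ grows with $d$, so these are results for fixed dimension.
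\end{remark}

\section{Test problems that attain the threshold}\label{sec:lower}

We use a Gaussian model. The parameter is a function $\theta:\X\to\mathbb{R}$, the input is $\xi\sim\mathcal N(\theta(x),1)$, and $h(x,\xi)=\xi$. Then
\[
 H(\cdot,\theta)=\theta,\qquad g(x,\xi,\theta)=\xi(\xi-\theta(x))\nabla\theta(x),\qquad r(\theta)=\|\theta-\theta^c\|_\infty^2 .
\]
Assumption~\ref{ass} holds whenever $\Theta$ is bounded in $C^2(\X)$.

Say that $H\in C^2(\X)$ has a \emph{simple deepest well} at $x_0$ if $\Gamma>0$, $H(x_0)>H^*$, and $x_0$ is the only critical point in its connected component of $\{H<H(x_0)+\Gamma\}$. An example is a function on the circle with exactly four critical points, two of which are local minima with different values. Every value $\Gamma>0$ occurs in this way.

\begin{theorem}\label{thm:lower}
Let $H$ have a simple deepest well at $x_0$. Let $\alpha\in[0,1]$ and suppose that
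\[
 c\,(1-\max\{\alpha,\gamma\})<\Gamma .
\]
There is a Gaussian model with true objective $H$ that satisfies Assumption~\ref{ass}, and a prior with $I_T=O(T^\alpha)$, such that Algorithm~\ref{alg:full}, from any initial decision, satisfies
\[
 \Prob\big(H(x_t)\ge H(x_0)>H^*\text{ for all large }t\big)>0 .
\]
If $\alpha\le\gamma$, the prior can be the point mass at $\theta^c$, and the conclusion then holds for Algorithm~\ref{alg:thin} as well.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The case $\alpha\le\gamma$ is the classical trapping effect, which we include for completeness. For $\alpha>\gamma$, half of the prior is placed on a model that is exact in the lower part of the well and has a false wall higher up. The other half is spread over the models $H+s$, $s>0$, all of which have the correct gradient. The many observations at the bottom of the well penalize the harmless offset $s$ more than the few observations near the wall penalize the wall.

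\begin{remark}
Suppose that $\gamma<\alpha<1$ and $\Gamma/(1-\gamma)<c<\Gamma/(1-\alpha)$. On the problem of Theorem~\ref{thm:lower}, Algorithm~\ref{alg:full} is trapped with positive probability. With the same prior and schedule, Algorithm~\ref{alg:thin} satisfies \eqref{eq:conv}, although it uses only $T^{\gamma+o(1)}$ of the first $T$ observations.
\end{remark}

\begin{remark}
The case $\alpha=1$ describes misspecification. The prior then has two atoms, one of which is $H+s_0$ for an arbitrarily small $s_0>0$. So for every cooling constant $c$, exact Bayesian updating can be trapped even though the prior gives mass $1/2$ to a model arbitrarily close to the truth.
\end{remark}

\section{Conclusions}\label{sec:concl}

For smooth, light-tailed problems on a torus, we determined the worst-case cooling threshold at which the time-averaged cost of Bayesian-SGLD converges to the global optimum with decision-dependent data. It depends on the true critical depth, the decay of the step size, and the growth of the prior complexity, and it requires no identifiability. When the prior complexity grows like a power less than one, thinning the data removes the dependence on the prior. We have not treated the boundary case $c=c^*$, convergence of the last iterate, or projection onto a general convex set. It would also be useful to know whether Proposition~\ref{prop:gibbs} has a version with polynomial dependence on the dimension.

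\appendix

\section{Proof of Lemma~\ref{lem:post}}\label{app:post}

Call $A,A'\subset\Theta$ \emph{separated on $Q$} if, after possibly exchanging them,
\[
 H(z_Q,\theta)-H(z_Q,\theta')\ge(B\sqrt d+1)\delta^2\qquad\text{for all }\theta\in A,\ \theta'\in A'.
\]
The same difference is then at least $\delta^2$ at every $x\in Q$. Let $x\in Q$, and let $q$ and $q'$ be mixtures of the densities $f(\cdot;x,\theta)$ over $A$ and $A'$, respectively. By the Cauchy--Schwarz inequality,
\[
 \delta^4\le\Big(\int h(x,\cdot)(q-q')\Big)^2
 \le\int h(x,\cdot)^2(\sqrt q+\sqrt{q'})^2\int(\sqrt q-\sqrt{q'})^2
 \le8B^2\Big(1-\int\sqrt{qq'}\Big).
\]
Therefore
\begin{equation}\label{eq:aff}
 \int\sqrt{qq'}\le e^{-\kappa}.
\end{equation}
For $x\notin Q$ the left side is at most one.

\emph{Parts (i) and (iii).} Let $M$ be a deterministic bound on the number of observations retained by stage $2T$. For $t\le2T$ define
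\[
 R_t(\theta)=\prod_{s\le t:\ y_s\text{ retained}}\frac{f(y_s;x_s,\theta)}{f(y_s;x_s,\theta^c)},\qquad
 N_t(A)=\int_AR_t\,d\pi_0 ,
\]
so that $\pi_t(A)=N_t(A)/N_t(\Theta)$. Whether $y_t$ is retained is decided before $y_t$ is drawn.

Let $A$ be the part of $\Theta_Q$ on which $\Delta_\theta(z_Q)$ has a given sign. We may assume $\pi_0(A)>0$. The sets $A$ and $\{\theta^c\}$ are separated on $Q$. When $y_t$ is retained, $N_t(A)/N_{t-1}(A)=q(y_t)/f(y_t;x_t,\theta^c)$ for a mixture $q$ over $A$. By \eqref{eq:aff}, $\sqrt{N_t(A)}\,e^{\kappa n_t(Q)}$ is a supermartingale with initial value at most one. If $\kappa n\ge I_M+4\log T$, Markov's inequality gives
\[
 \Prob\big(N_t(A)>e^{-I_M}T^{-4},\ n_t(Q)\ge n\big)\le e^{I_M/2}T^2e^{-\kappa n}\le T^{-2}.
\]

For the denominator, each retained observation multiplies $R_t(\theta)^{-1}$ by a factor with conditional mean at most $e^{r(\theta)}$. Hence $\E R_t(\theta)^{-1}\le e^{Mr(\theta)}$. Let $\tilde\pi(d\theta)=e^{I_M-Mr(\theta)}\pi_0(d\theta)$, which is a probability measure. By Jensen's inequality,
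\[
 \E\,N_t(\Theta)^{-1}\le e^{I_M}\int e^{-Mr(\theta)}\,\E R_t(\theta)^{-1}\,\tilde\pi(d\theta)\le e^{I_M}.
\]
Thus $\Prob(N_t(\Theta)<e^{-I_M}T^{-2})\le T^{-2}$. Combining the two bounds for both signs, we get
\[
 \E[\pi_t(\Theta_Q)\one\{n_t(Q)\ge n\}]\le6T^{-2}.
\]
There are at most $C\delta^{-2d}$ cells and $|J|\le T$, so condition (a) holds.

For Algorithm~\ref{alg:full} take $M=2T$. Condition (b) holds for every $n$, since all observations are retained. This proves (i).

For Algorithm~\ref{alg:thin}, \eqref{eq:M} allows $M=T^{\gamma+o(1)}$. We may assume $\alpha\ge0$, and then $(I_M+4\log T)/\kappa\le T^{\alpha\gamma+o(1)}$. So $n=\lceil T^\gamma\rceil$ satisfies (a) for large $T$. Also $2^{-k_T}\le\delta^2/2$ for large $T$, so each cube used by the algorithm during $J$ lies in a single cell. If $t\in J$, $x_t\in Q$ and $n_t(Q)<n$, then $n_{t-1}(Q)<\lceil t^\gamma\rceil$. Hence $y_t$ is retained and the count of $Q$ increases. This gives (b) and proves (iii).

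\emph{Part (ii).} Draw $\theta^c$ from $\pi_0$, and let $\bar\E$ denote expectation under the resulting joint law. Given $\F_t$, the parameter $\theta^c$ has law $\pi_t$. Let $A,A'$ be separated on $Q$ and have positive prior mass. At stage $t$, the quantity $\sqrt{\pi_{t-1}(A)\pi_{t-1}(A')}$ is multiplied by $\sqrt{q(y_t)q'(y_t)}/\hat f(y_t)$, where $\hat f$ is the conditional density of $y_t$ under the joint law. By \eqref{eq:aff}, $\sqrt{\pi_t(A)\pi_t(A')}\,e^{\kappa n_t(Q)}$ is a supermartingale. For $\kappa n\ge4\log T$ this gives
\begin{equation}\label{eq:pair}
 \bar\E[\pi_t(A)\pi_t(A')\one\{n_t(Q)\ge n\}]\le T^{-4}.
\end{equation}

The pairs $(\theta,\theta')$ with $H(z_Q,\theta)-H(z_Q,\theta')\ge(B\sqrt d+2)\delta^2$ are covered by the products
\[
 \{H(z_Q,\cdot)\ge s+(B\sqrt d+1)\delta^2\}\times\{H(z_Q,\cdot)\le s\},\qquad s\in\delta^2\mathbb{Z},\ |s|\le B+1 .
\]
The two factors of each product are separated on $Q$. Let $e_T(\theta^c)$ be the sum in condition (a). Since $\theta^c$ has conditional law $\pi_t$, \eqref{eq:pair} gives $\int e_T\,d\pi_0\le C\delta^{-2d-2}T^{-3}$. This is summable in $T$, so $e_T(\theta^c)\to0$ for $\pi_0$-almost every $\theta^c$. Condition (b) holds as in part (i). \qed

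\section{Proof of Lemma~\ref{lem:FP}}\label{app:FP}

Smoothness and the bound on $\nabla\mu$ follow from the corresponding properties of $\Phi$. For $v\in\mathbb{R}^d$ we have
\begin{equation}\label{eq:flux}
 \Phi(z-v)-\Phi(z)=-\dv_z F(z,v),\qquad F(z,v):=v\int_0^1\Phi(z-sv)\,ds .
\end{equation}
By \eqref{eq:kernel}, $\Phi(z-sv)\le e^{|v|/\rho}\Phi(z)$ for $0\le s\le1$. Taylor's formula then gives
\[
 F(z,v)=v\Phi(z)-\tfrac12vv^{\top}\nabla\Phi(z)+O\big(\rho^{-2}|v|^3e^{|v|/\rho}\Phi(z)\big).
\]
Let $v_t=-a_tG_t+\sqrt{2a_t/\beta_t}Z_t$. By \eqref{eq:bias}, and since $\sqrt{a_T}/\rho\to0$, for $t\in J$ we have
\[
 \E[v_tv_t^\top\mid\F_t]=\frac{2a_t}{\beta_t}\mathrm{Id}+O(a_t^2),\qquad
 \E[|v_t|^3e^{|v_t|/\rho}\mid\F_t]\le Ca_t^{3/2}.
\]
Write $\Phi_t=\Phi(x-x_t)$. Then
\[
 -\frac1{a_t}\E[F(x-x_t,v_t)\mid\F_t]
 =(\nabla H(x_t)+b_t)\Phi_t+\frac{\nabla\Phi_t}{\beta_t}+O(\rho^{-2}\sqrt{a_t}\,\Phi_t).
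\]

The last term is $O(\delta\Phi_t)$. Replacing $\beta_t$ by $\beta$ causes an error of at most $C\delta^4\Phi_t/\rho=C\delta\Phi_t$. Replacing $\nabla H(x_t)$ by $\nabla H(x)$ causes an error of at most $B|x-x_t|\Phi_t\le B\delta\Phi_t+CT^{-2}$, by \eqref{eq:tail}. Finally,
\[
 |b_t|\Phi_t\le\min\big\{2B\Phi_t,\ C_0\delta\Phi_t+C\rho^{-d}(|b_t|-C_0\delta)_+\big\}.
\]
Put $m=\mu-\rho^{-d}$. Since $\{t<\sigma\}\in\F_t$ and $\sum_{t\in J}a_t\le T$, summation gives
\begin{equation}\label{eq:sumflux}
 -\E\sum_{t\in J,\ t<\sigma}F(x-x_t,v_t)=\frac{\nabla m}{\beta}+m\nabla H+u_1,
\end{equation}
where $|u_1|\le C(m+1)$ and $|u_1|\le C(\delta m+\Lambda)$.

The stages in this sum form an initial segment of $J$, which may be empty. By \eqref{eq:flux}, the divergence of the left side of \eqref{eq:sumflux} telescopes to $\E[\Phi(x-x')-\Phi(x-x_{T+1})]$, where $x'$ is the decision that follows the segment. Apply \eqref{eq:flux} once more, with $v$ a shortest vector from $x_{T+1}$ to $x'$. This writes the telescoped expression as $\dv u_2$ with $|u_2|\le C\rho^{-d}$.

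Hence \eqref{eq:FP} holds with $u=(u_1-u_2-\rho^{-d}\nabla H)/\mu$. The bounds \eqref{eq:u} follow from $\mu=m+\rho^{-d}$ and $\Lambda\ge\rho^{-d}$. \qed

\section{Proof of Proposition~\ref{prop:gibbs}}\label{app:gibbs}

\emph{Step 1: an energy inequality on level sets.} Put $w=\log\mu+\beta H$. Equation \eqref{eq:FP} becomes $\dv(\mu(\nabla w+\beta u))=0$. Let $k:\mathbb{R}\to[0,1]$ be continuous, and test the equation against $K(w)$, where $K'=k$. This gives
\[
 \int k(w)|\nabla w|^2\mu=-\beta\int k(w)\,(\nabla w\cdot u)\,\mu .
\]
By \eqref{eq:u}, we have $|u|\le2C\delta$ where $\delta\mu\ge\Lambda$, and $|u|^2\mu\le2C^2\Lambda$ elsewhere. The Cauchy--Schwarz inequality therefore yields
\begin{equation}\label{eq:energy}
 \int k(w)|\nabla w|^2\mu\le\beta^2\int k(w)|u|^2\mu\le C\beta^2\Big(\delta^2\int k(w)\mu+\Lambda\Big).
\end{equation}

\emph{Step 2: where $\mu$ is large, $w$ is close to one of finitely many values.} Partition $\X$ into $N=\lceil\beta\rceil^d$ cubes of side $1/\lceil\beta\rceil$. Let $w_1,\dots,w_N$ be medians of $w$ on these cubes with respect to Lebesgue measure, and put $\ell=1/(2N)$. We claim that, for some $\Lambda'=\beta^p\Lambda$,
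\begin{equation}\label{eq:claim}
 \mu(x)>\Lambda'\quad\Longrightarrow\quad\min_i|w(x)-w_i|<\ell .
\end{equation}

Suppose that $|w(x)-w_i|\ge\ell$ for all $i$, and consider the Lipschitz function $\varphi=(1-|w-w(x)|/\ell)_+$. By the definition of a median, $\varphi$ vanishes on at least half of each cube. A Lipschitz function $v$ that vanishes on half of a cube of side at most $1/\beta$ satisfies the Poincar\'e inequality $\int v^2\le C\beta^{-2}\int|\nabla v|^2$ on that cube \cite[(7.45)]{GT}. By \eqref{eq:harnack}, the same inequality holds with the weight $\mu$.

Apply it to $v=\varphi^j$ for an integer $j\ge2$, sum over the cubes, and use \eqref{eq:energy} with $k(w)=\varphi^{2j-2}$. Writing $A_j=\int\varphi^{2j}\mu$, we obtain
\[
 A_j\le\frac{Cj^2}{\beta^2\ell^2}\int\varphi^{2j-2}|\nabla w|^2\mu\le\frac{Cj^2}{\ell^2}\big(\delta^2A_{j-1}+\Lambda\big).
\]
Let $P=\lceil\beta^2\rceil$. Since $P\delta/\ell=O(\beta^{-2})$, the coefficient of $A_{j-1}$ is at most $1/2$ for $j\le P$. Iterating,
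\[
 A_P\le2^{1-P}e^{C\beta}+CP^2\ell^{-2}\Lambda\le\beta^p\Lambda .
\]

On the other hand, $w$ and $\log\mu$ are $(C/\rho)$-Lipschitz. On a ball around $x$ of radius $\rho\ell/(CP)$ we thus have $\varphi\ge1-1/(4P)$ and $\mu\ge\mu(x)/2$. There $\varphi^{2P}\ge1/2$, so $A_P\ge\beta^{-p}\mu(x)$. The two bounds on $A_P$ prove \eqref{eq:claim}.

The intervals $(w_i-\ell,w_i+\ell)$ have total length one. By continuity, $w$ therefore varies by at most one along any path contained in $\{\mu>\Lambda'\}$.

\emph{Step 3: following a path to a global minimizer.} If $\mu(x)\le e^{\beta\Gamma+3}\Lambda'$, then \eqref{eq:gibbs} holds. Otherwise, choose a path from $x$ to a global minimizer $x^*$ on which $H\le H(x)+\Gamma+1/\beta$. Suppose that the path has a first point at which $\mu=\Lambda'$. By Step 2 and continuity, $w\ge w(x)-1$ at that point, so that there
\[
 \mu=e^{w-\beta H}\ge\mu(x)e^{-\beta\Gamma-2}>e\Lambda' .
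\]
This is a contradiction. The whole path thus lies in $\{\mu>\Lambda'\}$, and $w(x)\le w(x^*)+1$. Equivalently,
\[
 \mu(x)\le e\,\mu(x^*)e^{-\beta(H(x)-H^*)}.
\]
Finally, \eqref{eq:harnack} gives $\mu(x^*)\le C\beta^d\int\mu$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

In this appendix constants may depend on $H$ and on the construction, but not on the stage $t_0$ introduced below.

\emph{Step 1: the model and the prior.} Let $U=H-H(x_0)$, and let $W^*$ be the component of $\{U<\Gamma\}$ containing $x_0$. The minimum of $U$ over the closure of $W^*$ is attained at a critical point in $W^*$, so $U\ge0$ on $W^*$. Choose levels
\[
 c\,(1-\max\{\alpha,\gamma\})<E_1<E_2<E_3<\Gamma .
\]
Let $\psi_\infty=0$ if $\alpha\le\gamma$, and $\psi_\infty=4c$ otherwise. Let $\psi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,E_1]$ and to $\psi_\infty$ on $[E_2,\infty)$. Define $\Psi=\psi(U)$ on $W^*$ and $\Psi=\psi_\infty$ elsewhere. Then $\Psi\in C^2(\X)$. Take
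\[
 \Theta=\{H+\Psi\}\cup\{H+s:0\le s\le1\},\qquad\theta^c=H .
\]

If $\alpha\le\gamma$, let the prior be the point mass at $H=H+\Psi$, so that $I_T=0$. Otherwise, put mass $1/2$ on $H+\Psi$, and distribute the other half over the models $H+s$ according to a law $\nu$ of $s$. For $\alpha<1$ take
\[
 \nu([0,s])=\exp\big(1-s^{-2\alpha/(1-\alpha)}\big),\qquad0<s\le1 .
\]
For $\alpha=1$ take $\nu$ to be the point mass at any $s_0\in(0,1]$. When $\alpha<1$, splitting the integrals at $s=t^{-(1-\alpha)/2}$ shows that, for some $\epsilon_0>0$,
\begin{equation}\label{eq:nu}
 I_t=O(t^\alpha),\qquad\int e^{-ts^2/4}\,\nu(ds)\le4e^{-4\epsilon_0t^\alpha}.
\end{equation}
When $\alpha=1$ these bounds are immediate. In all cases, with $p_t=\pi_t(\{H+\Psi\})$, we have $\E[G_t\mid\F_t]=\nabla H(x_t)+p_t\nabla\Psi(x_t)$.

\emph{Step 2: a Lyapunov function.} Let $\chi$ be smooth and nondecreasing, with $\chi(s)=s$ for $s\le E_3$ and $\chi$ constant near $\Gamma$. Put $V=\chi(U)+\Psi/2$ on $W^*$, and extend $V$ by its constant boundary value. Then $V\in C^2(\X)$ and $V\ge0$. Let $W=W^*\cap\{U<E_3\}$ and $E_4=E_3+\psi_\infty/2$. We have $V\ge E_4>c(1-\gamma)$ outside $W$, and $V\ge E_1$ wherever $\Psi\ne0$. Choose $\lambda\in(0,1)$ and $\epsilon\in(0,E_1)$ such that
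\begin{equation}\label{eq:choice}
 \lambda E_4-\epsilon>c(1-\gamma),\qquad\lambda E_1-\epsilon>c\,(1-\max\{\alpha,\gamma\}).
\end{equation}
For a large $t_0$, let $\sigma$ be the first $t\ge t_0$ with $x_t\notin W$ or $p_t<1/2$. Put $Y_t=\exp(\lambda\beta_tV(x_t))$.

For $t_0\le t<\sigma$ we have $\nabla V=(1+\psi'(U)/2)\nabla H$ and $\E[G_t\mid\F_t]=(1+p_t\psi'(U))\nabla H$ at $x_t$. Hence $\nabla V(x_t)\cdot\E[G_t\mid\F_t]\ge|\nabla V(x_t)|^2$. Let $X=\lambda\beta_t(V(x_{t+1})-V(x_t))$. Taylor's formula, \eqref{eq:bias} and $\beta_t^3\sqrt{a_t}\to0$ give
\[
 \E[X\mid\F_t]\le a_t\big(C-\lambda\beta_t|\nabla V(x_t)|^2\big),\qquad
 \E[X^2\mid\F_t]\le a_t\big(C+2\lambda^2\beta_t|\nabla V(x_t)|^2\big),
\]
and $\E[|X|^3e^{|X|}\mid\F_t]\le Ca_t$. Replacing $\beta_t$ by $\beta_{t+1}$ costs a factor $1+O(1/t)=1+O(a_t)$. Therefore
\[
 \E[Y_{t+1}\mid\F_t]\le Y_t\Big(1+a_t\big(C-\lambda(1-\lambda)\beta_t|\nabla V(x_t)|^2\big)\Big).
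\]
On $W\cap\{V\ge\epsilon\}$ we have $|\nabla V|\ge|\nabla H|$, which is bounded away from zero because the well is simple. Where $V<\epsilon$ we have $Y_t\le e^{\epsilon\beta_t}$. So, if $t_0$ is large,
\begin{equation}\label{eq:drift}
 \E[Y_{t+1}\mid\F_t]\le(1-a_t)Y_t+Ca_te^{\epsilon\beta_t}\qquad\text{on }\{t_0\le t<\sigma\}.
\end{equation}

\emph{Step 3: the wall is not crossed.} The variables $\zeta_t=y_t-H(x_t)$ are independent standard Gaussians. Let $S_t=\zeta_1+\dots+\zeta_t$. Consider the event
\[
 |\zeta_1|\le1,\qquad|S_{t_0}|\le1,\qquad V(x_t)<\epsilon\ \text{ for }2\le t\le t_0 .
\]
It has positive probability, because each new decision and observation has an everywhere positive conditional density. We condition on this event from now on.

Let $q_t=e^{-\lambda\beta_tE_4}$. This sequence decreases, and $q_tY_t\ge1$ whenever $x_t\notin W$. Optional stopping in \eqref{eq:drift} gives
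\begin{equation}\label{eq:exit}
 \Prob(\sigma<\infty,\ x_\sigma\notin W)\le q_{t_0}e^{\epsilon\beta_{t_0}}+C\sum_{t\ge t_0}t^{-\gamma-(\lambda E_4-\epsilon)/c}.
\end{equation}
By \eqref{eq:choice}, this tends to zero as $t_0\to\infty$. If $\alpha\le\gamma$, then $p_t=1$ for all $t$ and the two algorithms coincide, so the proof is complete in that case.

\emph{Step 4: the wall is not refuted.} Let $\alpha>\gamma$. Induction in \eqref{eq:drift} gives $\E[Y_t\one\{t\le\sigma\}]\le Ce^{\epsilon\beta_t}$ for $t\ge t_0$. Hence
\[
 \E\sum_{t_0<t\le\sigma}t^{-\alpha}\Psi(x_t)^2\le C\sum_{t>t_0}t^{-\alpha-(\lambda E_1-\epsilon)/c},
\]
which tends to zero by \eqref{eq:choice}. By Markov's inequality and a Gaussian union bound, with probability tending to one as $t_0\to\infty$,
\begin{equation}\label{eq:good}
 \sum_{t_0<j\le t}\Psi(x_j)^2\le\epsilon_0t^\alpha\quad\text{and}\quad\frac{S_t^2}{t}\le\epsilon_0t^\alpha
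 \qquad\text{for all finite }t\in[t_0,\sigma].
\end{equation}

The posterior odds are $p_t/(1-p_t)=L_t/L_t'$, where
\[
 L_t=\exp\sum_{j\le t}\Big(\Psi(x_j)\zeta_j-\tfrac12\Psi(x_j)^2\Big),\qquad
 L_t'=\int e^{sS_t-ts^2/2}\,\nu(ds).
\]
On the conditioning event, $L_{t_0}\ge1/C$. The process $(L_{t_0}/L_t)\exp(-\sum_{t_0<j\le t}\Psi(x_j)^2)$ is a positive martingale that starts at one. By the maximal inequality, it stays below $10$ with probability at least $9/10$. When this happens and \eqref{eq:good} holds, we have $L_t\ge e^{-\epsilon_0t^\alpha}/(10C)$ for all finite $t\in[t_0,\sigma]$. Moreover, $sS_t-ts^2/2\le S_t^2/t-ts^2/4$, so \eqref{eq:nu} and \eqref{eq:good} give $L_t'\le4e^{-3\epsilon_0t^\alpha}$.

For large $t_0$ it follows that, with probability at least $4/5$, we have $p_t>1/2$ for all finite $t\in[t_0,\sigma]$. Together with \eqref{eq:exit}, this shows that $\sigma=\infty$ with conditional probability at least $1/2$. On that event $x_t\in W$, and hence $H(x_t)\ge H(x_0)$, for all $t\ge t_0$. \qed

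\end{document}
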